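# The exact range of exponents for fluctuations of empirical means of finite Markov chains with rare transitions

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider an irreducible finite Markov chain whose transition probabilities lie within a factor $\kappa$ of $e^{-\beta V(i,j)}$. Neither reversibility nor aperiodicity is assumed. We determine the integrated autocovariance of every observable, up to a factor depending only on $\kappa$ and the number of states, as a sum of squares built from $V$ and the invariant measure. For each observable with nonzero autocovariance, we then compute the exact interval of low temperature exponents compatible with $V$. This yields a necessary and sufficient condition for the exponent to exist for all chains with cost $V$. The exponent also exists whenever the invariant measures are Gibbs measures. The estimate extends to stationary samples of any length $n$, with an additive term $\mathrm{Var}(h)/n^2$ in the variance of the empirical mean of $h$. These results complete the theorems of Gaudron and Trouvé on the autocovariance and the autocorrelation time.

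*Mathematics Subject Classification:* 60J10, 60F05, 60F10, 65C05

*Keywords:* Asymptotic variance – Autocorrelation time – Metastability – Loop decomposition

## 1. Introduction

Let $E$ be a set of $N\ge2$ states and let $V:E\times E\to[0,\infty]$ be a cost. The pairs $(i,j)$ with $V(i,j)<\infty$ are called *edges*, and we assume that they form a strongly connected graph. A family $(Q_\beta)_{\beta\ge0}$ of Markov kernels is *admissible with cost $V$* if, for some $\kappa\ge1$,

$$\kappa^{-1}e^{-\beta V(i,j)}\le Q_\beta(i,j)\le\kappa\, e^{-\beta V(i,j)},\qquad i,j\in E,\ \beta\ge0, \tag{1}$$

where $e^{-\beta\infty}=0$. We only consider costs for which such a family exists. Let $\mu_\beta$ be the invariant probability of $Q_\beta$ and $(X_k)$ the stationary chain. For $h:E\to\mathbb R$ put

$$S_n(h)=\frac1n\sum_{k<n}h(X_k),\qquad c_{\mathrm{int},h}=\frac12\lim_{n\to\infty}n\,\mathrm{Var}(S_n(h)),\qquad \rho_{\mathrm{int},h}=\frac{c_{\mathrm{int},h}}{\mathrm{Var}(h)} .$$

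Here $\mathrm{Var}(h)$ is the variance under $\mu_\beta$, and $h$ is non-constant in the last definition. We want the order, for large $\beta$, of the integrated autocovariance $c_{\mathrm{int},h}$ and of the integrated autocorrelation time $\rho_{\mathrm{int},h}$.

The closest earlier work is that of Gaudron and Trouvé [7]. Let $U$ be the virtual energy, $F=\{U=0\}$ the set of ground states and $A_c$ the communication altitude (see Section 2). Let $I$ be the maximum of $A_c(i,j)-2U(i)-2U(j)$ over $i\ne j$, and $I^*$ the same maximum restricted to $i\notin F$. Under a strong aperiodicity assumption, Theorem 2 of [7] gives $c_{\mathrm{int},h}\le Ke^{\beta I}$, and $c_{\mathrm{int},h}\le Ke^{\beta I^*}$ if $h$ is constant on $F$. The second bound is shown to be of the right order under three further hypotheses: a barrier condition on the states realising $I^*$, and a non-vanishing condition and a sign condition on $h$ at these states. The theorem gives no lower bound for other observables. An example in [7, Section 6] shows that $\beta^{-1}\ln c_{\mathrm{int},h}$ may fail to converge, and that its limit need not be a function of $V$ and $h$.

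We treat all admissible families and all observables. The main idea is to replace the states by the directed *loops* of the graph, and $h$ by its mean along each loop.

- Theorem 1 gives $c_{\mathrm{int},h}$ up to a factor depending only on $N$ and $\kappa$. It shows that the prefactors in (1) affect this order only through $\mu_\beta$.
- Theorem 2 concerns any $h$ whose loop means are not all equal (otherwise $c_{\mathrm{int},h}=0$). It gives explicit numbers $I_-(h)\le I_+(h)$ such that the exponents produced by admissible families with cost $V$ fill exactly $[I_-(h),I_+(h)]$. No bound on the exponent in terms of $V$ and $h$ can therefore be better.
- Theorem 3 extends Theorem 1 to stationary samples of any length, up to an additive term which cannot be removed in general.

Several later works are related to ours. Kropf [10] characterises zero asymptotic variance by the equality of all loop means, and Theorem 1 is a quantitative form of this criterion. She also gives an exact formula for the variance, as a difference of two sums over functional digraphs, in which cancellations can occur. Huang and Mao [8] give variational formulas for non-reversible chains. For small noise diffusions with a unique deepest well, Dupuis and Wu [4] bound the exponential rate of the variance from one side, and show sharpness in a special case. The rate function of the empirical measure of metastable chains in continuous time is expanded in [1, 12]. The finite-time bounds of Chatterjee [3] and Xu [13] are governed by a singular-value gap, which describes the worst observable in a class. To our knowledge, the three theorems above are new.

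Our proofs use neither coupling nor exit time estimates. They rely on some classical tools: the decomposition of a stationary flow into loops [9], the sector inequality for finite chains (see [6] and [11, Remark 14.14]), Kruskal's spanning tree, and greedy transport in an ultrametric space. The sector inequality leads in a routine way to the order of $c_{\mathrm{int},h}+\frac12\mathrm{Var}(h)$. This does not suffice, because $c_{\mathrm{int},h}$ can be exponentially smaller than $\mathrm{Var}(h)$ even under strong aperiodicity. We deal with this by first subtracting a suitable coboundary from $h$.

Section 2 introduces the landscape of loops. The results are stated in Sections 3 and 4 and proved in Section 5. Section 6 contains examples, and the appendix contains a spectral lemma.

## 2. Basic estimates at low temperature

**Notation 1.** We write $x\lesssim y$ if $x\le Ky$ with $K$ depending only on $N$ and $\kappa$, and $x\asymp y$ if $x\lesssim y\lesssim x$. We write $x\propto y$ if $x/y$ is bounded above and away from zero for large $\beta$, with constants that may depend on everything except $\beta$. We put $\bar h=h-\mu_\beta(h)$, and we often omit the index $\beta$.

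The Markov chain tree formula [5, Chapter 6] expresses $\mu_\beta(i)$, up to normalisation, as a sum of products of $N-1$ transition probabilities. Hence there is a function $U$ with $\min U=0$, depending only on $V$, such that

$$\mu_\beta(i)\asymp e^{-\beta U(i)},\qquad \varphi_\beta(i,j):=\mu_\beta(i)Q_\beta(i,j)\asymp e^{-\beta a(i,j)} . \tag{2}$$

Here $a(i,j)=U(i)+V(i,j)$ is the *altitude* of the edge $(i,j)$.

**Definition 1.** A *loop* $\gamma$ is a cyclic sequence of $|\gamma|\ge1$ distinct states, each joined to the next by an edge. We use the same letter for its set of states and for its set of edges. The set of loops is $\Gamma$. We put

$$\mathbf U(\gamma)=\max_{e\in\gamma}a(e),\qquad h[\gamma]=\sum_{i\in\gamma}h(i),\qquad \mathbf h(\gamma)=h[\gamma]/|\gamma| .$$

The observable $h$ is *non-degenerate* if $\mathbf h$ is not constant on $\Gamma$.

**Lemma 1.** (i) *For every admissible family there are weights $w_\beta$ such that*

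$$\varphi_\beta(e)=\sum_{\gamma\ni e}w_\beta(\gamma),\qquad w_\beta(\gamma)\asymp e^{-\beta\mathbf U(\gamma)} . \tag{3}$$

(ii) *For each edge $e$ and state $i$, we have $a(e)=\min_{\gamma\ni e}\mathbf U(\gamma)$ and $U(i)=\min_{\gamma\ni i}\mathbf U(\gamma)$.*

(iii) *Conversely, let $w_\beta(\gamma)e^{\beta\mathbf U(\gamma)}$ be bounded above and away from zero, with $\sum_\gamma|\gamma|w_\beta(\gamma)=1$. Then* (3) *holds for some admissible family with cost $V$, with constants depending on these bounds.*

*Proof.* (i) The flow $\varphi$ is a circulation. Give each loop the initial weight $|\Gamma|^{-1}\min_{e\in\gamma}\varphi(e)$. What remains of $\varphi$ is a nonnegative circulation, hence a nonnegative combination of loops, which we add to the initial weights. Then $|\Gamma|^{-1}\min_\gamma\varphi\le w(\gamma)\le\min_\gamma\varphi$, and (2) applies.

(ii) Let $\beta\to\infty$ in (3) and in $\mu_\beta(i)=\sum_{\gamma\ni i}w_\beta(\gamma)$.

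(iii) Put $\mu_\beta(i)=\sum_{\gamma\ni i}w_\beta(\gamma)$ and $Q_\beta(i,j)=\mu_\beta(i)^{-1}\sum_{\gamma\ni(i,j)}w_\beta(\gamma)$. This kernel is Markov and preserves $\mu_\beta$. It satisfies (1) by (ii). ∎

The measure $\nu_\beta(\gamma)=|\gamma|w_\beta(\gamma)$ is a probability on $\Gamma$, and $\nu_\beta(\mathbf h)=\mu_\beta(h)$. Let $G_\alpha$ be the graph on $E$ formed by the edges of altitude at most $\alpha$. By Lemma 1 (ii), each connected component of $G_\alpha$ is strongly connected.

**Definition 2.** A *landscape* is a finite set $\mathscr E$ with a symmetric function $\mathscr A:\mathscr E^2\to[0,\infty)$ such that $\mathscr A(x,y)\le\mathscr A(x,x')\vee\mathscr A(x',y)$ for all $x,x',y$, and whose *energy* $\mathscr U(x)=\mathscr A(x,x)$ has minimum $0$.

For sets $B,B'$, let $\mathscr A(B,B')=\min_{B\times B'}\mathscr A$. A *cycle* is a singleton, or a nonempty set $\Pi$ with $\max_{\Pi\times\Pi}\mathscr A<\mathscr A(\Pi,\Pi^c)$. We denote by $\mathscr C(\mathscr E)$ the set of cycles other than $\mathscr E$.

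We use two landscapes. The first is the usual one on $E$ (see [2, 7]). Here $A_c(i,i)=U(i)$ and, for $i\ne j$, $A_c(i,j)$ is the least $\alpha$ such that $G_\alpha$ contains a path from $i$ to $j$. Thus $A_c(B,B^c)$ is the least altitude of an edge leaving $B$. We put $U(B)=\min_BU$. The exit height of a cycle is $H_e(\Pi)=A_c(\Pi,\Pi^c)-U(\Pi)$.

The second landscape is $\Gamma$, with

$$\mathbf A(\gamma,\gamma')=\mathbf U(\gamma)\vee\mathbf U(\gamma')\vee A_c(i,i'),\qquad i\in\gamma,\ i'\in\gamma' .$$

The choice of $i,i'$ does not matter, since $A_c\le\mathbf U(\gamma)$ on $\gamma\times\gamma$. The energy of this landscape is $\mathbf U$.

**Notation 2.** For $z:\mathscr E\to\mathbb R$ with zero sum, let $z(B)=\sum_{x\in B}z(x)$ and

$$\|z\|_{\mathscr E}^2=\max_{\emptyset\ne B\subsetneq\mathscr E}e^{\beta\mathscr A(B,B^c)}z(B)^2 ,$$

with value $0$ if $\mathscr E$ is a single point.

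For fixed $\alpha$, the *$\alpha$-balls* $\{x\}\cup\{y:\mathscr A(x,y)<\alpha\}$ partition $\mathscr E$. Each is a cycle $\Pi$ with $\mathscr A(\Pi,\Pi^c)\ge\alpha$. Every $B$ is a disjoint union of $\mathscr A(B,B^c)$-balls. Consequently, with constants depending only on $|\mathscr E|$,

$$\|z\|^2_{\mathscr E}\asymp\sum_{\Pi\in\mathscr C(\mathscr E)}e^{\beta\mathscr A(\Pi,\Pi^c)}z(\Pi)^2 . \tag{4}$$

## 3. The autocovariance at low temperature

**Notation 3.** List the loops by nondecreasing energy, breaking ties in any fixed way. Keep a loop if its indicator $1_\gamma\in\mathbb R^E$ is not a linear combination of the preceding ones. This gives a set $\Gamma_0$ of at most $N$ loops. By (3), there are unique real numbers $p_\beta(\gamma)$ such that $\mu_\beta=\sum_{\gamma\in\Gamma_0}p_\beta(\gamma)1_\gamma$. Put

$$\mathscr W_\beta(V,\mu_\beta,h)=\sum_{\gamma\in\Gamma_0}e^{-\beta\mathbf U(\gamma)}\bar h[\gamma]^2+\sum_{\Pi\in\mathscr C(E)}e^{\beta A_c(\Pi,\Pi^c)}\Big(\sum_{\gamma\in\Gamma_0,\ \gamma\subset\Pi}p_\beta(\gamma)\bar h[\gamma]\Big)^2 .$$

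**Theorem 1.** *For every admissible family, every $\beta\ge0$ and every $h:E\to\mathbb R$, the following hold.*

(i) *For any weights satisfying* (3),

$$c_{\mathrm{int},h}\asymp\sum_{\mathbf \Pi\in\mathscr C(\Gamma)}e^{\beta\mathbf A(\mathbf \Pi,\mathbf \Pi^c)}\Big(\sum_{\gamma\in\mathbf \Pi}\nu_\beta(\gamma)\big(\mathbf h(\gamma)-\nu_\beta(\mathbf h)\big)\Big)^2 .$$

(ii) $c_{\mathrm{int},h}\asymp\mathscr W_\beta(V,\mu_\beta,h)$.

The constants do not depend on $V$ or $h$, so $h$ may vary with $\beta$. In the next theorem $h$ is fixed.

**Notation 4.** Let $\mathfrak h$ be a non-constant function on a landscape $\mathscr E$. Put

$$\mathscr I_+(\mathscr E,\mathfrak h)=\max\{\mathscr A(x,y)-2\mathscr U(x)-2\mathscr U(y):\ \mathfrak h(x)\ne\mathfrak h(y)\}.$$

Let $R=\{|\mathscr U(x)-\mathscr U(y)|:x,y\in\mathscr E\}\cup\{\infty\}$. A *centring* is a triple $\omega=(s,\epsilon,r)\in\mathfrak h(\mathscr E)\times\{-1,1\}\times R$. It stands for a mean of $\mathfrak h$ lying on the side $\epsilon$ of $s$, at a distance of order $e^{-\beta r}$. It gives each point a sign and a modified energy:

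$$\big(\sigma_\omega(x),\mathscr U_\omega(x)\big)=\begin{cases}\big(\operatorname{sign}(\mathfrak h(x)-s),\ \mathscr U(x)\big)&\text{if }\mathfrak h(x)\ne s,\\ \big(-\epsilon,\ \mathscr U(x)+r\big)&\text{if }\mathfrak h(x)=s.\end{cases}$$

Call $y$ a *partner* of $x$ if $\sigma_\omega(y)=-\sigma_\omega(x)$ and $\mathscr U_\omega(y)\le\mathscr U_\omega(x)$. With $\min\emptyset=+\infty$, put

$$\mathscr I_\omega=\max_{x:\ \mathscr U_\omega(x)<\infty}\ \ \min_{y\text{ partner of }x}\big(\mathscr A(x,y)-2\mathscr U_\omega(x)\big),\qquad \mathscr I_-(\mathscr E,\mathfrak h)=\min_\omega\mathscr I_\omega .$$

For non-degenerate $h$, define $I_\pm(h)=\mathscr I_\pm(\Gamma,\mathbf h)$. These numbers depend only on $V$ and $h$, and all the extrema are over finite sets.

**Theorem 2.** *Fix $V$ and $h$. If $h$ is degenerate, then $c_{\mathrm{int},h}=0$ for every admissible family. Otherwise $I_-(h)\le I_+(h)$ are finite, and the following hold.*

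(i) *For every admissible family with cost $V$ there is $K$ such that*

$$K^{-1}e^{\beta I_-(h)}\le c_{\mathrm{int},h}\le Ke^{\beta I_+(h)} .$$

*The lower bound holds for large $\beta$, and the upper bound for all $\beta\ge0$.*

(ii) *For every function $J:[0,\infty)\to[I_-(h),I_+(h)]$, some admissible family with cost $V$ satisfies $c_{\mathrm{int},h}\propto e^{\beta J(\beta)}$.*

(iii) *The limit of $\beta^{-1}\ln c_{\mathrm{int},h}$ exists for every admissible family with cost $V$ if and only if $I_-(h)=I_+(h)$. In that case all these families satisfy $c_{\mathrm{int},h}\propto e^{\beta I_+(h)}$.*

(iv) *For almost every $\tau\in(0,\infty)^\Gamma$, the family with $\nu_\beta(\gamma)=Z_\beta^{-1}\tau_\gamma e^{-\beta\mathbf U(\gamma)}$ satisfies $c_{\mathrm{int},h}\propto e^{\beta I_+(h)}$.*

Here and below, $Z_\beta$ denotes a normalising constant.

*Remark 1.* If $\mathbf h(\gamma)\ne\mathbf h(\gamma')$, there are $i\in\gamma$ and $j\in\gamma'$ with $h(i)\ne h(j)$. Moreover $\mathbf A(\gamma,\gamma')\le A_c(i,j)+(\mathbf U(\gamma)-U(i))+(\mathbf U(\gamma')-U(j))$. Hence

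$$I_+(h)\le\max\{A_c(i,j)-2U(i)-2U(j):\ h(i)\ne h(j)\}.$$

This contains the three upper bounds of [7, Theorem 2], without strong aperiodicity. The hypotheses of the remaining assertion of that theorem involve only $V$ and $h$. They therefore describe a particular case of $I_-(h)=I_+(h)=I^*$.

**Corollary 1.** *Two admissible families with the same cost and the same invariant measures have autocovariances within a constant factor of each other, uniformly in $\beta$ and $h$. If $\mu_\beta(i)=Z_\beta^{-1}\mu_0(i)e^{-\beta U(i)}$ and $h$ is non-degenerate, then $c_{\mathrm{int},h}\propto e^{\beta J}$ for a number $J$ depending only on $V$, $\mu_0$ and $h$.*

In [7, Section 6] the existence of the exponent is obtained when all entries of $Q_\beta$ are rational in exponentials of $\beta$. Corollary 1 needs no regularity of $\beta\mapsto Q_\beta$ beyond the form of $\mu_\beta$.

**Corollary 2.** *Assume that $V(i,i)=0$ for all $i$. Then, for non-constant $h$, we have $I_\pm(h)=\mathscr I_\pm(E,h)$ and*

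$$c_{\mathrm{int},h}\asymp\sum_{\Pi\in\mathscr C(E)}e^{\beta H_e(\Pi)}\mu_\beta(\Pi)\big(\mu_\beta(h\mid\Pi)-\mu_\beta(h)\big)^2 .$$

*If $U$ is not constant, let $U_*=\min_{F^c}U$ and $F_*=\{U=U_*\}$. Then $I_+(U)=I^*$ and*

$$I_-(U)=\max_{i\notin F}\big(A_c(i,F)-2U(i)\big)\vee\max_{f\in F}\big(A_c(f,F_*)-2U_*\big).$$

Samples of finite length are described by a landscape with one more state.

**Notation 5.** Given $\beta>0$ and $n\ge1$, let $t=\beta^{-1}\ln n$ and $\lambda=1/(2n)$. Extend $V$ to a cost $V^t$ on $E\cup\{\partial\}$ by $V^t(i,\partial)=t$, $V^t(\partial,i)=U(i)$ and $V^t(\partial,\partial)=\infty$. Put $\mu^t=(\mu_\beta+\lambda\delta_\partial)/(1+\lambda)$. Extend $h$ to $h^t$ by $h^t(\partial)=\mu_\beta(h)$.

**Theorem 3.** *For every admissible family, all $\beta>0$, $n\ge1$ and $h:E\to\mathbb R$, the stationary chain satisfies*

$$n\,\mathrm{Var}(S_n(h))+\frac1n\mathrm{Var}(h)\asymp\mathscr W_\beta(V^t,\mu^t,h^t), \tag{5}$$

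$$n\,\mathrm{Var}(S_n(h))+\mathrm{Var}(h)\asymp\sum_{\Pi\in\mathscr C(E)}\big(n\wedge e^{\beta H_e(\Pi)}\big)\,\mu_\beta(\Pi)\big(\mu_\beta(h\mid\Pi)-\mu_\beta(h)\big)^2 . \tag{6}$$

*If $V(i,i)=0$ for all $i$, the term $\mathrm{Var}(h)$ may be omitted from* (6).

The additive term in (5) is needed in general: for a deterministic rotation, $\mathrm{Var}(S_n(h))=0$ whenever $N$ divides $n$.

## 4. The autocorrelation time at low temperature

**Notation 6.** For non-degenerate $h$, let $U_h=\min\{U(i)+U(j):h(i)\ne h(j)\}$ and $H_\pm(h)=I_\pm(h)+U_h$.

**Theorem 4.** *Fix $V$ and a non-degenerate $h$.*

(i) *For every admissible family with cost $V$ there is $K$ such that $K^{-1}e^{\beta H_-(h)}\le\rho_{\mathrm{int},h}\le Ke^{\beta H_+(h)}$ for large $\beta$.*

(ii) *For every function $J:[0,\infty)\to[H_-(h),H_+(h)]$, some such family satisfies $\rho_{\mathrm{int},h}\propto e^{\beta J(\beta)}$.*

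(iii) *Given $H\in\mathbb R$, all such families satisfy $\rho_{\mathrm{int},h}\propto e^{\beta H}$ if and only if $H_-(h)=H_+(h)=H$.*

When $H$ is the critical constant $H^*$ of [7, Theorem 3], part (iii) replaces the sufficient conditions given there for a slowest mode by a necessary and sufficient one.

## 5. Proofs

### 5.1. Transport of mass in a landscape

**Lemma 2.** *Let $z:\mathscr E\to\mathbb R$ have zero sum. There are numbers $\pi(x,y)\ge0$, indexed by the pairs with $z(x)>0>z(y)$, such that*

$$z=\sum_{x,y}\pi(x,y)(1_x-1_y),\qquad e^{\beta\mathscr A(x,y)}\pi(x,y)^2\le\|z\|_{\mathscr E}^2 .$$

*Proof.* Treat the pairs in nondecreasing order of $\mathscr A(x,y)$. At each pair, cancel the largest possible amount $\pi(x,y)$ between the positive mass remaining at $x$ and the negative mass remaining at $y$. No mass remains at the end, since $z$ has zero sum.

Suppose $\pi(x,y)>0$. Let $\alpha=\mathscr A(x,y)$ and let $\Pi$ be the $\alpha$-ball of $x$, so that $y\notin\Pi$. Consider the moment when exactly the pairs of altitude less than $\alpha$ have been treated. None of them is separated by $\Pi$, so the signed mass remaining in $\Pi$ is $z(\Pi)$. Each negative point of $\Pi$ has been paired with $x$, which is not exhausted, so no negative mass remains in $\Pi$. Thus $\pi(x,y)\le z(\Pi)$. Since $\mathscr A(\Pi,\Pi^c)\ge\alpha$, the bound follows. ∎

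### 5.2. From states to loops

Let $\psi$ solve $(\mathrm{Id}-Q)\psi=\bar h$. Then

$$\sum_{k<n}\bar h(X_k)=\psi(X_0)-\psi(X_n)+\sum_{k<n}\big(\psi(X_{k+1})-Q\psi(X_k)\big).$$

The last sum is a martingale, which gives the standard identities

$$2c_{\mathrm{int},h}=\sum_{i,j}\varphi(i,j)\big(\psi(j)-Q\psi(i)\big)^2=2\mu(\psi\bar h)-\mathrm{Var}(h). \tag{7}$$

Let $\mathcal D(\psi)=\frac12\sum\varphi(i,j)|\psi(i)-\psi(j)|^2$. We recall the sector inequality: for all complex functions $g,\psi$,

$$\big|\mu\big(g\,(\mathrm{Id}-Q)\psi\big)\big|\le2N\,\mathcal D(g)^{1/2}\mathcal D(\psi)^{1/2}. \tag{8}$$

To check it, choose a state $i_\gamma$ in each loop. The mean on the left equals

$$\sum_\gamma w(\gamma)\sum_{(i,j)\in\gamma}(g(i)-g(i_\gamma))(\psi(i)-\psi(j)).$$

Now use Cauchy–Schwarz and $\sum_{i\in\gamma}|g(i)-g(i_\gamma)|^2\le N^2\sum_{(i,j)\in\gamma}|g(i)-g(j)|^2$.

**Lemma 3.** *If $\mu(u)=0$, then $c_{\mathrm{int},u}+\frac12\mu(u^2)\asymp\|\mu u\|_E^2$, where $(\mu u)(i)=\mu(i)u(i)$.*

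*Proof.* Let $(\mathrm{Id}-Q)\psi=u$. By (7), the left side equals $\mu(\psi u)=\mathcal D(\psi)$.

We have $\mathcal D(1_B)\lesssim e^{-\beta A_c(B,B^c)}$ by (2). Taking $g=1_B$ in (8) gives $\|\mu u\|_E^2\lesssim\mathcal D(\psi)$.

Conversely, summing along a self-avoiding path that realises $A_c(i,j)$ gives $|\psi(i)-\psi(j)|^2\lesssim e^{\beta A_c(i,j)}\mathcal D(\psi)$. Lemma 2, applied to $\mu u$, then yields

$$\mathcal D(\psi)=\sum\pi(i,j)(\psi(i)-\psi(j))\lesssim\|\mu u\|_E\,\mathcal D(\psi)^{1/2}.\qquad∎$$

From now on put

$$L=\sum_\gamma w(\gamma)\bar h[\gamma]^2,\qquad z(\gamma)=w(\gamma)\bar h[\gamma]=\nu(\gamma)\big(\mathbf h(\gamma)-\nu(\mathbf h)\big).$$

**Lemma 4.** (i) $L\le2Nc_{\mathrm{int},h}$.

(ii) *There is $g:E\to\mathbb R$ such that $\xi(i,j)=\bar h(i)+g(j)-g(i)$ satisfies $\sum_e\varphi(e)\xi(e)^2\lesssim L$.*

*Proof.* (i) The edge function $\psi(j)-Q\psi(i)=\bar h(i)+\psi(j)-\psi(i)$ in (7) sums to $\bar h[\gamma]$ along $\gamma$. Apply Cauchy–Schwarz on each loop and use (3).

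(ii) Go through the edges by nondecreasing altitude, and keep an edge if its endpoints are not yet connected by the kept edges, ignoring orientation. The kept edges form a tree $T$. For each $\alpha$, the edges of $T$ lying in $G_\alpha$ span every component of $G_\alpha$.

For any $v\in\mathbb R^E$, choose $g$ so that $\xi_v(i,j)=v(i)+g(j)-g(i)$ vanishes on $T$. This determines $g$ up to a constant, so $\xi_v$ is linear in $v$.

Suppose that $v[\gamma]=0$ whenever $\mathbf U(\gamma)\le\alpha$. Then $\xi_v$ sums to zero along every closed walk of $G_\alpha$. As the components of $G_\alpha$ are strongly connected, $\xi_v$ is a gradient on each of them. It vanishes on a spanning tree of each, so it vanishes on $G_\alpha$.

It follows that the linear form $v\mapsto\xi_v(e)$ is a combination of the forms $v\mapsto v[\gamma]$ with $\mathbf U(\gamma)\le a(e)$. The coefficients can be chosen to depend only on $e$, $T$ and $G_{a(e)}$. For given $N$ there are finitely many such data, so the coefficients are bounded in terms of $N$. Taking $v=\bar h$, we obtain

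$$\varphi(e)\xi(e)^2\lesssim e^{-\beta a(e)}\sum_{\mathbf U(\gamma)\le a(e)}\bar h[\gamma]^2\lesssim L.\qquad∎$$

*Proof of Theorem 1.* **Step 1: subtracting a coboundary.** Take $g$ and $\xi$ from Lemma 4. Let

$$u(i)=\sum_jQ(i,j)\xi(i,j)=\bar h(i)+Qg(i)-g(i).$$

Then $\mu(u)=0$, $\bar h-u=(\mathrm{Id}-Q)g$ and $g(j)-Qg(i)=\xi(i,j)-u(i)$. By (7),

$$2c_{\mathrm{int},\bar h-u}+\mu(u^2)=\sum_e\varphi(e)\xi(e)^2\lesssim L .$$

The map $h\mapsto c_{\mathrm{int},h}^{1/2}$ is a seminorm, and $L\lesssim c_{\mathrm{int},h}$. Together with Lemma 3, this gives

$$c_{\mathrm{int},h}\asymp L+c_{\mathrm{int},u}+\tfrac12\mu(u^2)\asymp L+\|\mu u\|_E^2 . \tag{9}$$

**Step 2: eliminating $u$.** For $\emptyset\ne B\subsetneq E$, let $\Gamma_B$ be the set of loops contained in $B$. By (3),

$$\mu(u1_B)=\sum_\gamma w(\gamma)\sum_{(i,j)\in\gamma,\ i\in B}\xi(i,j).$$

The loops of $\Gamma_B$ contribute $z(\Gamma_B)$. Any other loop that contributes meets both $B$ and $B^c$. For such a loop $\mathbf U(\gamma)\ge A_c(B,B^c)$, so $e^{\beta A_c(B,B^c)}w(\gamma)^2\lesssim w(\gamma)\le\varphi(e)$ for all $e\in\gamma$. Hence

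$$e^{\beta A_c(B,B^c)}\big(\mu(u1_B)-z(\Gamma_B)\big)^2\lesssim L .$$

Insert this in (9), using first the definition of $\|\cdot\|_E$ and then (4). We get

$$c_{\mathrm{int},h}\asymp L+M,\qquad M=\max_Be^{\beta A_c(B,B^c)}z(\Gamma_B)^2, \tag{10}$$

$$c_{\mathrm{int},h}\asymp L+\sum_{\Pi\in\mathscr C(E)}e^{\beta A_c(\Pi,\Pi^c)}z(\Gamma_\Pi)^2 . \tag{11}$$

**Step 3: proof of (i).** By (4) and (10), it suffices to show that $L+M\asymp\|z\|_\Gamma^2$. If there is only one loop, both sides vanish. Otherwise, the inequality $\mathbf A(\{\gamma\},\{\gamma\}^c)\ge\mathbf U(\gamma)$ gives $L\lesssim\|z\|^2_\Gamma$. Also $\mathbf A(\Gamma_B,\Gamma_B^c)\ge A_c(B,B^c)$ when $\Gamma_B\neq\emptyset$, so $M\le\|z\|_\Gamma^2$.

Conversely, let $\emptyset\ne\mathbf B\subsetneq\Gamma$ and $\alpha=\mathbf A(\mathbf B,\mathbf B^c)$. Call a loop *low* if its energy is less than $\alpha$, and let $B\subset E$ be the union of the low loops of $\mathbf B$.

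A low loop that meets $B$ is at altitude less than $\alpha$ from a loop of $\mathbf B$. It therefore belongs to $\mathbf B$ and lies in $B$. So $\mathbf B$ and $\Gamma_B$ have the same low loops. By Lemma 1 (ii), it also follows that no edge of altitude less than $\alpha$ leaves $B$. Hence $e^{\beta\alpha}z(\Gamma_B)^2\le M$; this remains true if $B$ is empty or equals $E$, since then $z(\Gamma_B)=0$.

Each loop that is not low satisfies $e^{\beta\alpha}z(\gamma)^2\lesssim L$. We conclude that $e^{\beta\alpha}z(\mathbf B)^2\lesssim L+M$.

**Step 4: proof of (ii).** Write $1_\gamma=\sum_{\delta\in\Gamma_0}m(\gamma,\delta)1_\delta$. The coefficients are bounded in terms of $N$, and vanish unless $\mathbf U(\delta)\le\mathbf U(\gamma)$. Since $\bar h[\gamma]=\sum_\delta m(\gamma,\delta)\bar h[\delta]$, the first sum in $\mathscr W_\beta$ is of the same order as $L$.

Let $C_\gamma$ be the component of $G_{\mathbf U(\gamma)}$ containing $\gamma$. Any loop $\delta$ with $\mathbf U(\delta)\le\mathbf U(\gamma)$ is contained in $C_\gamma$ or disjoint from it. Multiplying the expansion of $1_\gamma$ by $1_{C_\gamma}$ and using uniqueness, we see that $m(\gamma,\delta)=0$ unless $\delta\subset C_\gamma$.

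Now $p(\delta)=\sum_\gamma w(\gamma)m(\gamma,\delta)$, so

$$z(\Gamma_\Pi)-\sum_{\delta\in\Gamma_0,\ \delta\subset\Pi}p(\delta)\bar h[\delta]=\sum_{\gamma,\delta}w(\gamma)m(\gamma,\delta)\bar h[\delta]\,\big(1_{\{\gamma\subset\Pi\}}-1_{\{\delta\subset\Pi\}}\big).$$

In a nonzero term, $C_\gamma$ meets both $\Pi$ and $\Pi^c$, so $A_c(\Pi,\Pi^c)\le\mathbf U(\gamma)$. For such a term,

$$e^{\beta A_c(\Pi,\Pi^c)}w(\gamma)^2\bar h[\delta]^2\lesssim w(\gamma)\bar h[\delta]^2\lesssim w(\delta)\bar h[\delta]^2\le L .$$

Thus (11) implies (ii). ∎

### 5.3. The range of exponents

Call a family $(\nu_\beta)_{\beta\geq 0}$ of probabilities on a landscape $\mathscr E$ *adapted* if $\nu_\beta(x)e^{\beta\mathscr U(x)}$ is bounded above and away from zero. Fix a non-constant $\mathfrak h$, write $\mathscr I_\pm=\mathscr I_\pm(\mathscr E,\mathfrak h)$, and put

$$z_\beta(x)=\nu_\beta(x)\big(\mathfrak h(x)-\nu_\beta(\mathfrak h)\big),\qquad \Phi_\beta(\nu)=\|z_\beta\|_{\mathscr E}^2 .$$

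In this subsection $K$ may depend on everything except $\beta$.

**Lemma 5.** (a) *Every adapted family satisfies $\Phi_\beta(\nu)\le Ke^{\beta\mathscr I_+}$ for all $\beta\geq0$.*

(b) *For almost every $\tau\in(0,\infty)^{\mathscr E}$, the family $\nu_\beta(x)=Z_\beta^{-1}\tau_xe^{-\beta\mathscr U(x)}$ satisfies $\Phi_\beta(\nu)\propto e^{\beta\mathscr I_+}$.*

(c) *The number $\mathscr I_-$ is finite, and every adapted family satisfies $\Phi_\beta(\nu)\ge K^{-1}e^{\beta\mathscr I_-}$ for large $\beta$.*

(d) *For every $J:[0,\infty)\to[\mathscr I_-,\mathscr I_+]$, some adapted family satisfies $\Phi_\beta(\nu)\propto e^{\beta J(\beta)}$.*

*Proof.* (a) We have

$$z_\beta(B)=\sum_{x\in B,\ y\notin B}\nu_\beta(x)\nu_\beta(y)\big(\mathfrak h(x)-\mathfrak h(y)\big), \tag{12}$$

and $\mathscr A(B,B^c)\le\mathscr A(x,y)$ in each term.

(b) Let $(x,y)$ realise $\mathscr I_+$, and let $B$ be the $\mathscr A(x,y)$-ball of $x$. By (12), $Z_\beta^2z_\beta(B)$ is a finite linear combination of exponentials in $\beta$. The coefficient of $e^{-\beta(\mathscr U(x)+\mathscr U(y))}$ is a polynomial in $\tau$, in which $\tau_x\tau_y$ has the nonzero coefficient $\mathfrak h(x)-\mathfrak h(y)$. Off the zero set of this polynomial, $|z_\beta(B)|\ge K^{-1}e^{-\beta(\mathscr U(x)+\mathscr U(y))}$ for large $\beta$. Since $\mathscr A(B,B^c)=\mathscr A(x,y)$, this matches (a).

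(c) Rescale $\mathfrak h$ so that its oscillation is at most $1$, and fix a large $\beta$. Let $s$ be a value of $\mathfrak h$ nearest to $\nu_\beta(\mathfrak h)$. Write $\nu_\beta(\mathfrak h)=s+\epsilon e^{-\beta r'}$ with $r'\in[0,\infty]$. Define signs and modified energies for $\omega'=(s,\epsilon,r')$ as in Notation 4, although $r'$ need not belong to $R$.

If $\mathfrak h(x)\ne s$, then $\mathfrak h(x)-\nu_\beta(\mathfrak h)$ has the sign of $\mathfrak h(x)-s$ and at least half its modulus. Hence, for all $x$,

$$K^{-1}e^{-\beta\mathscr U_{\omega'}(x)}\le\sigma_{\omega'}(x)z_\beta(x)\le Ke^{-\beta\mathscr U_{\omega'}(x)} .$$

In Lemma 2, each $x$ with $z_\beta(x)\ne0$ exchanges a mass at least $|z_\beta(x)|/|\mathscr E|$ with some $y$ of the opposite sign. This mass is at most $|z_\beta(y)|$. So, with $\eta=K'/\beta$ for a suitable constant $K'$,

$$\mathscr U_{\omega'}(y)\le\mathscr U_{\omega'}(x)+\eta,\qquad\Phi_\beta(\nu)\ge e^{\beta(\mathscr A(x,y)-2\mathscr U_{\omega'}(x)-\eta)} . \tag{13}$$

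We take $\beta$ so large that distinct elements of $R$ differ by more than $2\eta$. Let $r$ be the least element of $R$ with $r\ge r'-\eta$, and let $\omega=(s,\epsilon,r)$. Then $\sigma_\omega=\sigma_{\omega'}$ and $\mathscr U_{\omega'}\le\mathscr U_\omega+\eta$.

Let $\mathscr U_\omega(x)<\infty$, so that $z_\beta(x)\ne0$. We claim that the point $y$ in (13) is a partner of $x$ for $\omega$. Put $D=\mathscr U(y)-\mathscr U(x)$, and note that $|D|\in R$ and $0\in R$. As $x$ and $y$ have opposite signs, there are three cases.

- If neither $\mathfrak h(x)$ nor $\mathfrak h(y)$ equals $s$, then $D\le\eta$, so $D\le0$.
- If $\mathfrak h(x)=s\ne\mathfrak h(y)$, then $D\le r'+\eta\le r+2\eta$, so $D\le r$.
- If $\mathfrak h(y)=s\ne\mathfrak h(x)$, then $-D\ge r'-\eta\ge-\eta$. Thus $-D\in R$, and $r\le-D$ by the choice of $r$.

In each case $\mathscr U_\omega(y)\le\mathscr U_\omega(x)$, which proves the claim. So $\mathscr I_\omega<\infty$, and (13) gives

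$$\Phi_\beta(\nu)\ge e^{\beta(\mathscr I_\omega-3\eta)}\ge e^{-3K'}e^{\beta\mathscr I_-}.$$

Finally $\mathscr I_->-\infty$, because for every centring some point has $\mathfrak h(x)\ne s$.

(d) We first attain $\mathscr I_-$. Take an optimal centring $\omega=(s,\epsilon,r)$ and, for each $x$ with $\mathscr U_\omega(x)<\infty$, an optimal partner $x^\dagger$. Put

$$\zeta=\sum_{x:\ \mathscr U_\omega(x)<\infty}\sigma_\omega(x)e^{-\beta\mathscr U_\omega(x)}(1_x-1_{x^\dagger}).$$

This function has zero sum. Since $\|1_x-1_y\|^2_{\mathscr E}\le e^{\beta\mathscr A(x,y)}$, the triangle inequality gives $\|\zeta\|^2_{\mathscr E}\le Ke^{\beta\mathscr I_-}$. By the definition of a partner, every contribution to $\zeta(y)$ has sign $\sigma_\omega(y)$ and modulus at most $e^{-\beta\mathscr U_\omega(y)}$. Therefore

$$e^{-\beta\mathscr U_\omega(y)}\le\sigma_\omega(y)\zeta(y)\le|\mathscr E|\,e^{-\beta\mathscr U_\omega(y)} .$$

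Let $d$ be half the least gap between values of $\mathfrak h$, and let $s_\beta=s+\epsilon de^{-\beta r}$. Define

$$v_\beta(y)=\frac{\zeta(y)}{\mathfrak h(y)-s_\beta}\ \text{ if }\mathscr U_\omega(y)<\infty,\qquad v_\beta(y)=e^{-\beta\mathscr U(y)}\ \text{ otherwise.}$$

In the second case $\mathfrak h(y)=s_\beta$ and $\zeta(y)=0$. Thus $v_\beta(y)(\mathfrak h(y)-s_\beta)=\zeta(y)$ for all $y$, and $v_\beta(y)e^{\beta\mathscr U(y)}$ is bounded above and away from zero. The normalised family $\nu^-_\beta=v_\beta/Z_\beta$ is adapted, gives $\mathfrak h$ the mean $s_\beta$, and has $z_\beta=\zeta/Z_\beta$. With (c), we obtain $\Phi_\beta(\nu^-)\propto e^{\beta\mathscr I_-}$.

Let $\nu^+$ be a family given by (b). The family $(1-\theta(\beta))\nu_\beta^-+\theta(\beta)\nu_\beta^+$ is adapted for any choice of $\theta(\beta)\in[0,1]$. If $e^{\beta J(\beta)}\le\Phi_\beta(\nu^-)$, take $\theta=0$. Otherwise, if $e^{\beta J(\beta)}\ge\Phi_\beta(\nu^+)$, take $\theta=1$. In the remaining case, continuity gives a $\theta$ with $\Phi_\beta=e^{\beta J(\beta)}$. Since $\mathscr I_-\le J\le\mathscr I_+$, the resulting family satisfies $\Phi_\beta\propto e^{\beta J(\beta)}$. ∎

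*Proof of Theorems 2 and 4.* The degenerate case follows from Theorem 1 (i). By Lemma 1, every admissible family with cost $V$ comes from an adapted family on $\Gamma$, and conversely. By Theorem 1 (i) and (4), $c_{\mathrm{int},h}$ and $\Phi_\beta(\nu)$, taken with $\mathfrak h=\mathbf h$, agree up to a factor bounded uniformly in $\beta$. Lemma 5 thus gives (i), (ii) and (iv) of Theorem 2. For (iii), use (i) if $I_-(h)=I_+(h)$, and otherwise use (ii) with an oscillating $J$.

Theorem 4 follows, because

$$\mathrm{Var}(h)=\tfrac12\sum_{i,j}\mu(i)\mu(j)(h(i)-h(j))^2\propto e^{-\beta U_h}.\qquad∎$$

*Proof of Corollary 1.* The first assertion is immediate from Theorem 1 (ii). In the Gibbs case, $Z_\beta$ has a positive limit. Since $p_\beta$ is a fixed linear function of $\mu_\beta$, the product $Z_\beta^4\mathscr W_\beta$ is a finite linear combination of exponentials in $\beta$, determined by $V$, $\mu_0$ and $h$. It is positive for large $\beta$ by Theorem 2 (i). Take for $J$ its leading exponent. ∎

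*Proof of Corollary 2.* Each state $i$ is now a loop of energy $U(i)$, so $c_{\mathrm{int},h}\gtrsim L\gtrsim\mathrm{Var}(h)$. Lemma 3 gives $c_{\mathrm{int},h}\asymp\|\mu\bar h\|_E^2$, and the displayed estimate follows from (2) and (4).

Every adapted family $(\mu_\beta)$ on $E$ is invariant for some admissible family with cost $V$. Indeed, take $w_\beta(\gamma)=\varepsilon e^{-\beta\mathbf U(\gamma)}$ for $|\gamma|\ge2$, with $\varepsilon$ so small that these loops use at most half of each $\mu_\beta(i)$. Give the rest of $\mu_\beta(i)$ to the loop $(i)$, and apply Lemma 1 (iii). By Lemma 5, the least and greatest attainable exponents are $\mathscr I_\pm(E,h)$. By Theorem 2 they are also $I_\pm(h)$.

Now take $h=U$. By the ultrametric inequality, $I^*$ is attained by a pair containing a ground state, so $I_+(U)=I^*$. Suppose that $\mathscr I_\omega<\infty$. If $s\ne0$, a ground state has no partner, so $s=0$. The states of $F_*$ need partners, which forces $\epsilon=1$ and $r\le U_*$. The ground states then need partners, which forces $r\ge U_*$. For the centring $(0,1,U_*)$, the partners of $i\notin F$ form the set $F$, and those of $f\in F$ form the set $F_*$. This gives the formula for $I_-(U)$. ∎

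### 5.4. Samples of finite length

*Proof of Theorem 3.* Fix $\beta$ and $n$, and hence $t$. For $b\ge0$ let $\lambda_b=\frac12e^{-bt}$. Define a kernel on $E\cup\{\partial\}$ by

$$Q^t_b(i,j)=(1-\lambda_b)Q_b(i,j),\qquad Q_b^t(i,\partial)=\lambda_b,\qquad Q^t_b(\partial,j)=\mu_b(j),\qquad i,j\in E .$$

By (2), this family is admissible with cost $V^t$, with a constant depending only on $N$ and $\kappa$. Its virtual energy equals $U$ on $E$. At $b=\beta$ its invariant measure is $\mu^t$. Let $c^t$ be the autocovariance of $h^t$ for $Q^t_\beta$.

Put $W_k=k^2\,\mathrm{Var}(S_k(h))$. Between two visits to $\partial$, the new chain follows the original stationary chain for an independent number $G$ of steps, where $P(G=k)=\lambda(1-\lambda)^{k-1}$ for $k\ge1$. The regenerative formula for the asymptotic variance and Lemma 6 of the appendix give

$$2c^t=\frac{\mathbb E\,W_G}{1+\mathbb E\,G}\asymp\frac{W_n+W_1}{n}. \tag{14}$$

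Theorem 1 (ii), applied to the new family, now proves (5).

For (6), apply Lemma 3 to the new family. Passing to complements, we may restrict the maximum to sets not containing $\partial$. The set $E$ contributes zero. So (14) gives

$$n\,\mathrm{Var}(S_n(h))+\mathrm{Var}(h)\asymp\max_{\emptyset\ne B\subsetneq E}\big(e^{\beta A_c(B,B^c)}\wedge ne^{\beta U(B)}\big)\,\mu(\bar h1_B)^2 .$$

Each $B$ is a disjoint union of cycles $\Pi$ with $A_c(\Pi,\Pi^c)\ge A_c(B,B^c)$ and $U(\Pi)\ge U(B)$. The maximum is therefore comparable to the sum of the same expression over $\mathscr C(E)$. As $\mu(\Pi)\asymp e^{-\beta U(\Pi)}$, this is (6).

Finally, suppose that $V(i,i)=0$ for all $i\in E$. Lemma 4 (i) gives $c^t\gtrsim\mathrm{Var}(h)$. By (14), $n\,\mathrm{Var}(S_n(h))\gtrsim\mathrm{Var}(h)$ for $n\ge n_0(N,\kappa)$. For $n<n_0$, restricting to constant trajectories gives $\mathrm{Var}(S_n(h))\ge\kappa^{-n}\mathrm{Var}(h)$. ∎

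## 6. Concluding remarks

Consider first the example of [7, Section 6]. It has three states $i,j,k$ with zero holding costs, and

$$U(i)=U(j)=A_c(i,j)=D,\qquad U(k)=0,\qquad A_c(j,k)=H+D,$$

where $D,H>0$. The observable takes the values $-1,1,0$ at $i,j,k$. Corollary 2 gives $I_+(h)=H-D$.

A centring with $s\ne0$ leaves $k$ without a partner. If $s=0$, the state $i$ forces $\mathscr I_\omega\ge-D$. Equality holds for $r=\infty$, when $i$ and $j$ are partners of each other. The interval is thus $[-D,H-D]$. The perturbations constructed in [7] produce exactly these exponents, and Theorem 2 shows that no admissible family produces any other.

The next example shows why loops are needed. Let $E=\{0,1,2\}$, with

$$V(0,0)=V(1,2)=V(2,0)=0,\qquad V(0,1)=D,\qquad V(1,0)=H,$$

where $D,H>0$ and all other costs are infinite. Let $h=(0,1,-1)$. The ground state is unique, so the family is strongly aperiodic, and [7] gives the upper exponent $I^*=-D$.

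The loops $(0)$, $(0,1,2)$ and $(0,1)$ have energies $0$, $D$, $D+H$ and means $0$, $0$, $\frac12$. The only centring with finite $\mathscr I_\omega$ is $(0,1,D+H)$, and we find $I_-(h)=I_+(h)=-(D+H)$. Every admissible family therefore satisfies

$$c_{\mathrm{int},h}\propto e^{-\beta(D+H)},\qquad\rho_{\mathrm{int},h}\propto e^{-\beta H}.$$

An estimate of $c_{\mathrm{int},h}+\frac12\mathrm{Var}(h)$ up to constants cannot detect this order.

Our constants depend on $N$ and have not been optimised, so the results concern low temperature on a fixed state space. Also, the interval in Theorem 2 refers to all admissible families with cost $V$. A smaller class may fill only part of it, as Corollary 1 shows.

## A. Appendix

We compare a sample of fixed length with one of geometric length, in the notation of Section 5.4.

**Lemma 6.** *For all $n\ge1$, with $\lambda=1/(2n)$, we have $\mathbb E\,W_G\asymp W_n+W_1$.*

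*Proof.* Let $\varsigma$ be the spectral measure of the stationary sequence $\bar h(X_k)$, chosen symmetric on $[-\pi,\pi]$. Then

$$W_k=\int\frac{\sin^2(k\theta/2)}{\sin^2(\theta/2)}\,d\varsigma,\qquad \mathbb E\,W_G=\int\frac{(2-\lambda)\,d\varsigma}{\lambda^2+2(1-\lambda)(1-\cos\theta)}\asymp\int(n^2\wedge\theta^{-2})\,d\varsigma .$$

This gives $W_n+W_1\lesssim\mathbb E\,W_G$.

For the converse, let $\theta_0=1/(2N)$. In the last integral, the range $|\theta|\le\pi/n$ contributes $\lesssim W_n$, and the range $|\theta|\ge\theta_0/2$ contributes $\lesssim W_1$. Up to symmetry, the rest is covered by the intervals $T=[k\pi/n,(k+1)\pi/n]$ with $k\ge1$ that lie in $(0,\theta_0]$. On the middle half $T'$ of such an interval, $\sin^2(n\theta/2)\ge\sin^2(\pi/8)$. Also $\theta$ varies by a factor at most $2$ on $T$. It is therefore enough to prove

$$\varsigma(T)\lesssim\varsigma(T'). \tag{15}$$

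Let $\chi$ be an eigenvalue of $Q$. Applying (8) to an eigenvector and its complex conjugate gives $|1-\chi|\le2N\,\mathrm{Re}(1-\chi)$. For $0<\theta\le\theta_0$, put $x=|1-e^{\mathrm i\theta}|\le\theta_0$ and $d=|e^{-\mathrm i\theta}-\chi|$. Then

$$x-d\le|1-\chi|\le2N(x^2/2+d)\le x/2+2Nd,$$

so $d\gtrsim\theta$. Hence the function

$$\Delta(\theta)=|\det(\mathrm{Id}-e^{\mathrm i\theta}Q)|^2=\prod_\chi|e^{-\mathrm i\theta}-\chi|^2$$

is positive on $(0,\theta_0]$ and satisfies $|(\ln\Delta)'(\theta)|\lesssim1/\theta$. It thus varies by a bounded factor on $T$.

By Abel summation of the covariances, on the set $\{\Delta>0\}$ the measure $\varsigma$ has the density

$$\frac1{2\pi}\Big(2\,\mathrm{Re}\,\mu\big(\bar h\,(\mathrm{Id}-e^{\mathrm i\theta}Q)^{-1}\bar h\big)-\mathrm{Var}(h)\Big)=\frac{P(\theta)}{\Delta(\theta)} .$$

By Cramer's rule, $P$ is a trigonometric polynomial of degree at most $N$, and it is nonnegative. It remains to show that $\int_TP\lesssim\int_{T'}P$.

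Substitute $y=\tan(\theta/2)$, whose derivative lies in $[\frac12,1]$ on $[0,\theta_0]$. Then $(1+y^2)^NP$ is a polynomial in $y$ of degree at most $2N$. The image of $T'$ is an interval covering at least a quarter of the image of $T$, so it contains one of the eight equal parts of that image. Rescale the image of $T$ to $[0,1]$. The $L^1$ norms on $[0,1]$ and on any one of its eight equal parts are equivalent on polynomials of degree at most $2N$, with constants depending only on $N$. This proves (15). ∎
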